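# On the price of adaptivity in semi-supervised multi-objective learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-objective learning (MOL), one dataset has to serve every trade-off between $K$ tasks. Wegel, So, Park and Yang state a fast rate for pseudo-labeling that holds for all linear trade-offs at once and depends on the local Rademacher complexity around the Pareto set. They ask whether this adaptivity requires their norm-equivalence assumption, and whether it conflicts with uniformity over trade-offs. We answer both questions. The stated rate is unattainable: on certain noiseless square-loss problems with $N$ samples per task, every proper learner exceeds it by a factor of order $\log N$. On the other hand, once this factor is paid, pseudo-labeling adapts to each Pareto optimal model separately, without norm equivalence. For local dimension $D$ and known Bayes predictors, the minimax rate is $(D+\min\{D,K\}\log(eN/D)+\log K)/N$, up to universal constants. The middle term disappears if one gives up either adaptivity or uniformity.

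## 1 Introduction

A model that is shared between several prediction tasks usually cannot be optimal for all of them. The right compromise is often chosen only after training, by inspecting what can be achieved. A guarantee for such a model must therefore hold for all trade-offs simultaneously.

Formally, let $\mathcal E_1,\dots,\mathcal E_K$ be the excess risks of the tasks, and let $\mathcal G$ be a model class. For each weight vector $\lambda$ in a subset $\mathcal S$ of the simplex $\Delta^{K-1}$, the learner has to return a model $\hat g_\lambda\in\mathcal G$ that nearly solves
$$
\min_{g\in\mathcal G}\ \mathcal T_\lambda(g):=\sum_{k=1}^K\lambda_k\mathcal E_k(g). \tag{1}
$$

Wegel, So, Park and Yang [17] showed that, for Bregman losses, a pseudo-labeling algorithm can pay for the complexity of $\mathcal G$ with unlabeled data alone. Their sharpest statement, Theorem 2, measures this complexity only near the solutions of (1). Its adaptive form assumes that the $L^2$ norms of the tasks are dominated by those of their mixtures. It also charges every $\lambda$ for the union of the neighborhoods of all solutions. The authors suspect a tension between adaptivity and uniformity, and leave open both this and the necessity of the norm assumption [17, Sections 4.3 and 7]. We study the following question:

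> *How well can a learner adapt to the local complexity of each optimal trade-off, if it must succeed on all trade-offs at once?*

Our contributions are the following.

- We construct problems that satisfy the assumptions of [17, Theorem 2], but on which no learner with outputs in $\mathcal G$ attains its conclusion. The gap is a factor of order $\log N$, already for two tasks (Section 3).
- We prove that this factor is the entire price. Pseudo-labeling satisfies an oracle inequality for all weights and all comparators simultaneously, in which each comparator is charged for its own local complexity. Neither norm equivalence nor a union of neighborhoods is needed (Section 4.1).
- We remove the logarithm when the complexity is measured on $\mathcal G-\mathcal G$, which gives up adaptivity. Together, the results determine the minimax rates in both regimes (Sections 4.2 and 4.3).

The bounds match for a geometric reason. At the statistical resolution, any convex class contains at most $(eN/D)^{O(D)}$ distinct models of local dimension at most $D$. Conversely, a Pareto set can visit that many models whose neighborhoods look almost identical, but which pose separate estimation problems.

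## 2 Setting

We work in the setting of [17] with linear scalarizations.

### 2.1 Tasks and pseudo-labeling

Task $k\in[K]$ has a distribution $P^k$ on $\mathcal X\times\mathcal Y$, where $\mathcal Y\subset\mathbb R^q$ is convex, and a Bregman loss
$$\ell_k(y,a)=\phi_k(y)-\phi_k(a)-\langle\nabla\phi_k(a),y-a\rangle.$$
It provides $n_k$ labeled and $N_k$ unlabeled samples, all independent. Its Bayes predictor $f_k^\star=\mathbb E[Y^k\mid X^k=\cdot]$ lies in a known class $\mathcal H_k\subseteq\mathcal G$. With $d_k(g;h):=\mathbb E\,\ell_k(h(X^k),g(X^k))$, the excess risk is $\mathcal E_k(g)=d_k(g;f_k^\star)$ [17, Lemma 1].

Let $g_\lambda$ be a minimizer of (1), and write
$$\operatorname{exc}_\lambda(g):=\mathcal T_\lambda(g)-\mathcal T_\lambda(g_\lambda).$$
The upper bounds hold for any choice of $g_\lambda$. In the lower bounds, we break ties in favor of Pareto optimal models. As in [17, Definition 2], learners are *proper*, meaning that their outputs lie in $\mathcal G$. We assume that minimizers exist and that the classes are pointwise separable.

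The algorithm PL-MOL of [17] first computes an empirical risk minimizer $\hat h_k\in\mathcal H_k$ on the labeled data of each task. It then returns
$$
\hat g_\lambda\in\arg\min_{g\in\mathcal G}\sum_k\lambda_k\,\hat d_k(g;\hat h_k),
$$
where $\hat d_k$ is the empirical version of $d_k$ on the unlabeled data.

We write $|\cdot|$ for the Euclidean norm, $\|f\|_k^2=\mathbb E|f(X^k)|^2$, and $\|f\|_\lambda^2=\sum_k\lambda_k\|f\|_k^2$. The following combines Assumptions 1 and 2 of [17].

**Assumption 1.**
- Each $\phi_k$ is $\mu$-strongly convex, and its second and third derivatives have operator norm at most $\nu$. Each $\ell_k$ is at most $B$ and is $L$-Lipschitz in each argument.
- Each $\mathcal H_k-f_k^\star$ is star-shaped around $0$, and $\mathcal G$ is closed and convex.
- For some $\gamma>0$, all $\lambda\in\mathcal S$ and all $h_k\in\mathcal H_k$, the map $g\mapsto\sum_k\lambda_kd_k(g;h_k)-\gamma\|g\|_\lambda^2$ is convex on $\mathcal G$.

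The symbol $\lesssim$ hides factors that depend only on $\mu,\nu,B,L,\gamma$. The square loss on $[-2,2]$ satisfies the first and third conditions with universal constants. *Norm equivalence* [17, Assumption 3] is the additional condition that $\|\cdot\|_k\le\eta\|\cdot\|_\lambda$ for all $k$ and $\lambda\in\mathcal S$. We do not assume it.

### 2.2 Three local dimensions

Let $\mathcal B_k$ be the unit ball of $\|\cdot\|_k$, and let the $\sigma_i$ be independent and uniform on $\{\pm1\}^q$. For a class $\mathcal F$ that is star-shaped around $0$, define the Rademacher complexity and the critical radius by
$$
\mathfrak R_n^k(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\langle\sigma_i,f(X_i^k)\rangle\Big|,
\qquad
\mathfrak r_n^k(\mathcal F)=\inf\{r>0:\mathfrak R_n^k(\mathcal F\cap r\mathcal B_k)\le r^2\}.
$$
Let $\dim_k(\mathcal F)$ be $N_k\,\mathfrak r^k_{N_k}(\mathcal F)^2$, clipped to $[1,N_k]$. A $d$-dimensional linear space satisfies $\mathfrak R_n^k(\mathcal F\cap r\mathcal B_k)\le r\sqrt{d/n}$, so it has $\dim_k(\mathcal F)\le d$.

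We use the *pointwise*, *union* and *non-adaptive* dimensions
$$
D_k(g)=\dim_k(\mathcal G-g),\qquad
D_k^{\cup}=\dim_k\Big(\bigcup_{\lambda\in\mathcal S}(\mathcal G-g_\lambda)\Big),\qquad
D_k^{\rm all}=\dim_k(\mathcal G-\mathcal G).
$$
They satisfy $D_k(g_\lambda)\le D_k^\cup\le D_k^{\rm all}$. Up to clipping, $D_k^\cup/N_k$ is the quantity $\mathfrak u_k^2$ of [17]. We collect the cost of the labeled data and of the confidence level in
$$
\zeta_k:=\mathfrak r^k_{n_k}(\mathcal H_k-f_k^\star)^2+\big(n_k^{-1}+N_k^{-1}\big)\log(4K/\delta),
$$
which does not depend on $\mathcal G$.

## 3 Adapting to the whole Pareto set: A hardness result

Suppose that $\mathcal H_k=\{f_k^\star\}$ and $n_k=N_k=N$. Under Assumption 1, the first bound of [17, Theorem 2] then asserts that, for sufficiently small $\delta$ and with probability $1-\delta$,
$$
\sup_{\lambda\in\mathcal S}\operatorname{exc}_\lambda(\hat g_\lambda)\lesssim\frac{\max_kD_k^\cup+\log(4K/\delta)}{N}. \tag{2}
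$$
The second bound asserts the same under norm equivalence, with a further factor $\eta^2$. We show that no learner achieves this.

**Theorem 1.** *There are universal constants $c,C>0$ with the following property. For all integers $1\le m\le K-1$ and $N\ge Cm$, there are a finite set $\mathcal X$, a compact convex class $\mathcal G\subset[-2,2]^{\mathcal X}$ and a finite family of tuples $(P^1,\dots,P^K)$ such that, for the square loss and $n_k=N_k=N$:*

1. *Throughout the family, the label is $0$ in one fixed task and $1$ in the others. Both constant functions belong to $\mathcal G$.*
2. *For $\mathcal S=\Delta^{K-1}$, every member of the family has $D_k^\cup\le9m$ for all $k$.*
3. *For every proper learner, there is a member on which, with probability at least $1/2$,*
$$
\sup_{\lambda}\operatorname{exc}_\lambda(\hat g_\lambda)\ge c\,\frac mN\log\frac Nm .
$$

*If $K=m+1$, the supremum may be restricted to weights with $\min_k\lambda_k\ge1/(11m)$.*

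The proof is in Appendix A.1. For fixed $K$, $m$ and $\delta<1/2$, the theorem contradicts (2) as $N\to\infty$. Taking $m$ large gives a contradiction even for $\delta=N^{-a}$, for any fixed $a$. For two tasks, the restricted weights satisfy norm equivalence with $\eta^2=11$, so the second bound fails too.

**Where the logarithm comes from.** The proof of [17, Proposition D.2] applies a contraction inequality to loss increments around many centers at once. Contraction requires each increment to be one fixed Lipschitz function of $f=g-g_\lambda$. For the square loss with label $0$, however, the increment is
$$g^2-g_\lambda^2=f^2+2g_\lambda f,$$
and the multiplier $g_\lambda$ changes with $\lambda$.

In our construction, the relevant direction $f$ is always the indicator of the same rare region. It contributes only one dimension to $D_k^\cup$. As $\lambda$ varies, $g_\lambda$ runs through $(N/m)^{\Omega(m)}$ sign patterns on that region, and the learner must estimate the mean of every pattern.

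## 4 Upper bounds for pseudo-labeling

We now show that PL-MOL matches Theorem 1 without any modification.

### 4.1 An adaptive bound

**Theorem 2.** *Let Assumption 1 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\lambda\in\mathcal S$ and all $g\in\mathcal G$,*
$$
\mathcal T_\lambda(\hat g_\lambda)-\mathcal T_\lambda(g)\lesssim\sum_k\lambda_k\Big(\frac{D_k(g)}{N_k}\log\frac{eN_k}{D_k(g)}+\zeta_k\Big). \tag{3}
$$
*On the same event, (3) also holds with $D_k(\hat g_\lambda)$ in place of $D_k(g)$. Moreover, with $\bar N=\max_kN_k$, for all $\lambda\in\mathcal S$,*
$$
\operatorname{exc}_\lambda(\hat g_\lambda)\lesssim\sum_k\lambda_k\Big(\frac{D_k(g_\lambda)+K\log(e+\bar N/K)}{N_k}+\zeta_k\Big). \tag{4}
$$

The proof is in Appendix A.2. The right-hand sides do not depend on $\mathcal S$, so a complex trade-off does not weaken the guarantee for a simple one. The labeled errors are also weighted by the actual $\lambda$, whereas the adaptive bound of [17] takes their worst case over $\mathcal S$.

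**Proof outline.** Comparing $\hat g_\lambda$ with the midpoint of $\hat g_\lambda$ and $g$ reduces the problem to one localized empirical process per task, centered at $g$. The weights play no further role, but the processes must be controlled at every center. If $D_k(g)\le D$, Sudakov minoration shows that each sufficiently large ball around $g$ is covered by $e^{O(D)}$ balls of half the radius. We iterate this within the set of models of dimension at most $D$. The resulting net has size $(eN_k/D)^{O(D)}$, however large $\mathcal G$ is. A union bound over the net and over dyadic $D$ gives (3).

### 4.2 A non-adaptive bound without the logarithm

**Theorem 3.** *Let Assumption 1 hold, and let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\lambda\in\mathcal S$,*
$$
\operatorname{exc}_\lambda(\hat g_\lambda)\lesssim\sum_k\lambda_k\Big(\frac{D_k^{\rm all}}{N_k}+\zeta_k\Big).
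$$

**Proof outline.** The multiplier still changes with $\lambda$, so contraction does not apply directly. We use the convexity and symmetry of $\mathcal G-\mathcal G$ instead. Every model is a geometrically weighted sum of elements from one dictionary of size $e^{O(D_k^{\rm all})}$, plus a fixed function and a remainder with small $L^2$ norm. The terms decay in the supremum norm, so their contributions as multipliers are summable. The details are in Appendix A.3.

### 4.3 Discussion of the bounds

**Minimax rates.** Consider square-loss problems on $[-2,2]$ with closed convex $\mathcal G$, known Bayes predictors, $\mathcal S=\Delta^{K-1}$ and $n_k=N_k=N$. The *minimax rate* of a collection of such problems is the infimum of all $\varepsilon$ for which some proper learner achieves $\sup_\lambda\operatorname{exc}_\lambda(\hat g_\lambda)\le\varepsilon$ with probability at least $2/3$ on each of them.

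**Corollary 1.** *Let $K\ge2$ and $64\le D\le N$. Up to universal constants, the problems with $\sup_{k,\lambda}D_k(g_\lambda)\le D$ have minimax rate*
$$
\min\Big\{1,\ \frac{D+\min\{D,K\}\log(eN/D)+\log K}{N}\Big\}.
$$
*The problems with $\max_kD_k^\cup\le D$ have the same rate. Those with $\max_kD_k^{\rm all}\le D$ have rate $\min\{1,(D+\log K)/N\}$. PL-MOL attains all three.*

The proof is in Appendix A.4.

**Adaptivity versus uniformity.** For a single weight fixed in advance, (4) holds without the term $K\log(e+\bar N/K)$. This follows from Lemma 2 and (8) below; see also [17, Corollary A.2]. By Theorem 3, uniformity alone does not cost a factor $\log N$ either. The tension suspected in [17] is thus real, and its exact cost is the middle term in Corollary 1.

**The role of labels.** All our bounds retain the labeled term of [17]. Their conclusion that $\mathcal G$ affects only the amount of unlabeled data remains valid.

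## 5 Examples

### 5.1 Sparse trade-offs

Let $\mathcal G=\{\langle w,\Phi(\cdot)\rangle:\|w\|_1\le1\}$ for a feature map $\Phi:\mathcal X\to[-1,1]^p$. Use the square loss on $[-1,1]$, let $N_k=N$, and suppose that $\mathbb E\,\Phi(X^k)\Phi(X^k)^\top\succeq\kappa I$ for all $k$.

Suppose $w$ has $s$ nonzero entries and $\|w\|_1=1$. Every feasible increment $v$ then satisfies $\|v\|_1\le2\sqrt s\,\|v\|_2$. The Rademacher complexity at radius $r$ is therefore at most $2r\sqrt{2s\log(2p)/(\kappa N)}$, and the pointwise dimension is at most $8s\log(2p)/\kappa$. By Theorem 2,
$$
\operatorname{exc}_\lambda(\hat g_\lambda)\lesssim\frac{s\log(2p)\log(eN)}{\kappa N}+\sum_k\lambda_k\zeta_k
$$
simultaneously for all $\lambda$ and $s$ for which either $g_\lambda$ or the returned model $\hat g_\lambda$ has this form. The latter condition can be checked after training.

The union dimension can be polynomially larger. Let $\Phi(X^k)$ be uniform on $\{\pm1\}^p$ with $p\ge N$, and take three tasks with Bayes coefficients $e_1,e_2,-e_1$. All trade-offs between the first two tasks have $s\le2$. However, $0$ is also Pareto optimal. The vectors $w\in\{\pm1/p\}^p$ and Khintchine's inequality then give $D_k^\cup/N\gtrsim N^{-1/2}$.

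### 5.2 Lipschitz and linear regression

Theorem 2 of [17] is applied there to Lipschitz regression and to $\ell_2$-constrained linear regression. Both applications bound the critical radius of a class that contains $\mathcal G-\mathcal G$. Our Theorem 3 can therefore be substituted in those arguments, and neither rate acquires a logarithm.

## 6 Related work

**Generalization for all trade-offs.** Cortes et al. [8] obtain uniformity over weights by covering them, an idea we use for (4). Súkeník and Lampert [15] observe that global uniform convergence needs no such cover. The closest work to ours is [17], whose setting and algorithm we adopt. Cheng et al. [7] extend pseudo-labeling to diffusion models, including faster rates for all linear scalarizations. Their bounds use supremum-norm covers of the whole class and do not adapt to the Pareto set. Bergam, Deng and Hsu [3] find a logarithmic cost of simultaneous guarantees in multi-group classification, which comes from coupon collecting over many groups.

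**Localization.** Our Lemma 1, for a fixed center, is standard [1, 10], and we state it with a quadratic offset as in [11]. Adaptation of least squares to the local geometry of a convex set is developed in [2, 6]. Midpoint comparison is a classical device. The quadratic dependence on the pseudo-labeling error parallels orthogonal statistical learning [9].

**Entropy and sections.** Iterating Sudakov minoration across scales is known; see Bousquet, Koltchinskii and Panchenko [5, Lemma 1]. They cover a whole class using its worst-case continuity modulus. We apply the iteration to the sublevel sets of the pointwise complexity, which is what yields adaptivity. The first step of Lemma 5 is a version of the low-$M^*$ estimate [14], proved by a small-ball argument in the spirit of [13].

**Comparison of rates.** The table shows the rates for all linear trade-offs, omitting the terms $\zeta_k$.

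| Quantity bounded by $D$ | Stated in or implied by [17] | This work (upper and lower bound) |
|---|---|---|
| $D_k^{\rm all}$ | $D/N$ | $D/N$ |
| $D_k^{\cup}$ | $D/N$ under norm equivalence | $(D+\min\{D,K\}\log(eN/D))/N$ |
| $D_k(g_\lambda)$ | only for finite $\mathcal S$ | $(D+\min\{D,K\}\log(eN/D))/N$ |

## 7 Conclusion

Pseudo-labeling adapts to the local complexity of every linear trade-off simultaneously, without norm equivalence. It pays a logarithmic factor for this, and in the worst case so does every proper learner. Our lower bound uses properness and a class that depends on the sample size. The corresponding rates for improper learners remain open.

# Appendix

## A Proofs of the main results

The standard tools (T1)–(T4) are stated in Appendix B.

### A.1 Proof of Theorem 1

We construct $m+1$ tasks, indexed by $0,\dots,m$. Any further tasks are copies of task $1$ and receive weight zero in Step 2. Set
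$$
\xi=\frac mN,\qquad l=\Big\lfloor\frac{\log_2(1/\xi)}{16}\Big\rfloor,\qquad M=2^{lm},\qquad\theta=\xi^{1/8},\qquad\rho=\frac{l\xi}{8}.
$$
By the choice of $C$, we may assume that $\xi$ is below any given universal constant. In particular, $l\ge4$ and $\theta,\rho\le1/4$. On $\mathbb R^m$ we use the normalized inner product $\langle t,u\rangle_m=\frac1m\sum_it_iu_i$ and its norm $|\cdot|_m$.

**The class.** A $|\cdot|_m$-ball of radius $2\theta$ has volume at most $(2\theta\sqrt{2\pi e})^m$. A maximal $2\theta$-separated subset of $[1/4,1/2]^m$ thus has at least $(34\theta)^{-m}\ge M$ points. Fix $M$ of them, $\tau^1,\dots,\tau^M$, and define $\beta:[0,1]^m\to\mathbb R^M$ by
$$\beta_j(u)=\big(1-|u-\tau^j|_m/\theta\big)_+.$$
At most one coordinate of $\beta(u)$ is nonzero. We have $\beta(\tau^j)=e_j$, $\beta(\mathbf 0)=\beta(\mathbf 1)=0$, and
$$\|\beta(u)-\beta(u')\|_1\le|u-u'|_m/\theta.$$
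If the same coordinate is active at $u$ and $u'$, or one of the vectors vanishes, this is immediate. Otherwise it follows from $2\theta\le|\tau^j-u|_m+|u-u'|_m+|u'-\tau^{j'}|_m$.

Let $\mathcal X=\{x_0,\dots,x_m\}\sqcup A$, where $A=\{\pm1\}^M$. We identify $(v,t,w,b)\in\mathbb R\times\mathbb R^m\times\mathbb R\times\mathbb R^M$ with the function
$$
g(x_0)=v,\qquad g(x_i)=t_i\quad(i\ge1),\qquad g(z)=w+\langle b,z\rangle\quad(z\in A).
$$
This identification is linear and injective. For $u\in[0,1]^m$, define
$$\Lambda_u(v,t)=v-2\langle u,t\rangle_m+|u|_m^2=v-|t|_m^2+|t-u|_m^2,$$
which is affine in $(v,t)$. Let $\mathcal G$ consist of the functions with $v\le1$, $t\in[0,1]^m$, $|w|\le1$, $\|b\|_1\le1$ and
$$
\theta^2\|b-\beta(u)\|_1^2\le\Lambda_u(v,t)\qquad\text{for all }u\in[0,1]^m. \tag{5}
$$
Each constraint is closed and convex, and $u=t$ gives $v\ge|t|_m^2$. Hence $\mathcal G$ is a compact convex subset of $[-2,2]^{\mathcal X}$.

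By the Lipschitz property of $\beta$, the class contains $(|t|_m^2,t,w,\beta(t))$ for all $t\in[0,1]^m$ and $|w|\le1$. In particular, it contains the constants $0$ and $1$.

**The distributions.** The family is indexed by $J\in[M]$. Task $i\ge1$ has covariate $x_i$ and label $1$. Task $0$ has label $0$. Its covariate distribution puts mass $1/2-\rho$ on $x_0$, mass $1/(2m)$ on each of $x_1,\dots,x_m$, and mass $\rho$ uniformly on $\{z\in A:z_J=1\}$. This gives item 1, and
$$
\mathcal E_0=\big(\tfrac12-\rho\big)v^2+\tfrac12|t|_m^2+\rho\Big[(w+b_J)^2+\sum_{j\ne J}b_j^2\Big],\qquad\mathcal E_i=(1-t_i)^2. \tag{6}
$$

**Step 1: The union dimension is small.** Tasks $i\ge1$ have one-point supports, so $D_i^\cup=1$.

For task $0$, fix any $g_\lambda=(v,t,w,b)$. The competitor $(|t|_m^2,t,0,\beta(t))$ has the same risk on every other task, and its square bracket in (6) is at most $1$. Pareto optimality of $g_\lambda$ thus gives $(\frac12-\rho)(v^2-|t|_m^4)\le\rho$. If $\lambda_0>0$, this holds for every minimizer of $\mathcal T_\lambda$. Consequently,
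$$0\le v-|t|_m^2\le2\sqrt\rho .$$

Let $r=3\sqrt\xi$, and let $g'=(v',t',w',b')\in\mathcal G$ satisfy $\|g'-g_\lambda\|_0\le r$. Then $|v'-v|\le2r$ and $|t'-t|_m\le\sqrt2\,r$, so $\Lambda_t(v',t')\le2\sqrt\rho+5r$. Applying (5) with $u=t$ to both functions yields
$$
\|b'-b\|_1\le\omega:=\frac{2\sqrt{2\sqrt\rho+5r}}{\theta}=O\big(l^{1/4}\xi^{1/8}\big).
$$
For small $\xi$ we have $l\omega\le1$, and hence $\sqrt\rho\,\omega\le\sqrt\xi$ and $\rho\omega\le\xi$.

Write $g'-g_\lambda=f_1+f_2$, where $f_2$ equals $\langle b'-b,z\rangle$ on $A$ and vanishes elsewhere. Then $|f_2|\le\omega\mathbf 1_A$. The function $f_1$ lies in the $(m+2)$-dimensional space of functions that are constant on $A$, and $\|f_1\|_0\le r+\sqrt\rho\,\omega\le4\sqrt\xi$. Neither this space nor these bounds depend on $\lambda$. Therefore
$$
\mathfrak R_N^0\Big(\bigcup_\lambda(\mathcal G-g_\lambda)\cap r\mathcal B_0\Big)\le4\sqrt\xi\sqrt{\frac{m+2}N}+\rho\omega\le(4\sqrt3+1)\xi\le r^2 .
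$$
So $D_0^\cup\le Nr^2=9m$, which is item 2.

**Step 2: The weights select the patterns.** Fix $j\in[M]$ and write $\tau=\tau^j$. Define the weight vector $\lambda=\lambda^j$ by
$$
\frac{\lambda_i}{\lambda_0}=\frac{\big(1+2(1-2\rho)|\tau|_m^2\big)\,\tau_i}{2m(1-\tau_i)}\in\Big[\frac1{6m},\frac3{4m}\Big],\qquad i\in[m].
$$
It does not depend on $J$, and it satisfies $\lambda_0\ge4/7$ and $\lambda_i\ge1/(11m)$.

Omitting the square bracket of (6) from $\mathcal T_\lambda$ leaves the convex function
$$F(v,t)=\lambda_0\Big(\big(\tfrac12-\rho\big)v^2+\tfrac12|t|_m^2\Big)+\sum_{i=1}^m\lambda_i(1-t_i)^2.$$
At $(|\tau|_m^2,\tau)$, its partial derivatives are
$$\partial_vF=\kappa:=\lambda_0(1-2\rho)|\tau|_m^2\ge\tfrac1{56},\qquad\partial_{t_i}F=-2\kappa\tau_i/m.$$
By convexity, $F(v,t)\ge F(|\tau|_m^2,\tau)+\kappa\Lambda_\tau(v,t)$. The model $(|\tau|_m^2,\tau,0,e_j)$ shows that $\min_{\mathcal G}\mathcal T_\lambda\le F(|\tau|_m^2,\tau)+\rho$.

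Now let $g=(v,t,w,b)\in\mathcal G$ satisfy $\operatorname{exc}_\lambda(g)\le\rho/32$. The last two inequalities give $\Lambda_\tau(v,t)\le112\rho$. By (5), for small $\xi$,
$$\|b-e_j\|_1^2\le112\rho/\theta^2=14\,l\,\xi^{3/4}<1/16.$$
Replacing $w$ by $-b_J$ keeps $g$ in $\mathcal G$ and lowers $\mathcal T_\lambda$ by $\lambda_0\rho(w+b_J)^2$. Hence $(w+b_J)^2\le7/128<1/16$. Combining the two bounds,
$$
\big|w+\mathbf 1\{j=J\}\big|<1/2. \tag{7}
$$

**Step 3: Reduction to testing.** Suppose a learner has excess at most $\rho/32$ at all of $\lambda^1,\dots,\lambda^M$. By (7), $J$ is then the only index whose output has $w<-1/2$.

Let $Q$ be the law of the data when the mass $\rho$ is spread uniformly over all of $A$. Only the $2N$ covariates of task $0$ depend on $J$. The law of the data under $J$ therefore has KL divergence $2N\rho\log2=\frac14\log M$ from $Q$.

By (T4), there is a $J$ for which the learner fails with probability at least $1/2$. Since $\rho/32=l\xi/256\ge c\,\xi\log(1/\xi)$, item 3 follows. ∎

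### A.2 Proof of Theorem 2

The diameter of $\mathcal Y$ is at most $R:=\max\{1,\sqrt{2B/\mu}\}$. When a single task is considered, we drop the index $k$ and write $P$ and $P_N$ for the population and empirical measures.

#### A.2.1 Localization at a fixed center

**Lemma 1.** *Let $\mathcal F$ be star-shaped around $0$, with $|f|\le R$ for all $f\in\mathcal F$. Let $u>0$ satisfy $u\ge\mathfrak r_N(\mathcal F)$, and let $\psi$ be as in (T2). For all $\alpha>0$ and $t\ge1$, with probability at least $1-e^{-t}$,*
$$
|(P_N-P)\psi(\cdot,f)|\le\alpha\|f\|^2+C_{\alpha,R}\,(u^2+t/N)\qquad\text{for all }f\in\mathcal F.
$$

*Proof.* Let $\rho^2=u^2+t/N$. For each $j\ge0$, apply (T1) and (T2) at radius $2^j\rho$, with confidence parameter $t+j+1\le(j+2)N\rho^2$. The failure probabilities sum to at most $e^{-t}$. Outside these events, the supremum over $\|f\|\le2^j\rho$ is at most
$$CR\,2^j(j+2)\rho^2\le(\alpha4^{j-1}+C'_{\alpha,R})\rho^2.$$
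Given $f$, take the least $j\ge0$ with $\|f\|\le2^j\rho$. It satisfies $4^{j-1}\rho^2\le\|f\|^2+\rho^2$, which proves the claim. ∎

Condition on the labeled data, and define
$$
Z(g)=(P_N-P)\,\ell(\hat h,g),\qquad
\Omega_\alpha(g)=\sup_{g'\in\mathcal G}\big\{|Z(g')-Z(g)|-\alpha\|g'-g\|^2\big\}\in[0,2B].
$$
Below, $\alpha$ is a fixed multiple of $\gamma$. Fix $g\in\mathcal G$ and apply Lemma 1 to $\mathcal G-g$, with offset $\alpha/L$ and
$$\psi(x,y)=\big[\ell(\hat h(x),g(x)+y)-\ell(\hat h(x),g(x))\big]/L.$$
With probability at least $1-e^{-t}$, this gives
$$
\Omega_\alpha(g)\lesssim\frac{D(g)+t}N. \tag{8}
$$
If $D(g)=N$ because of clipping, (8) holds trivially.

#### A.2.2 Removing the weights

**Lemma 2.** *Let $\Omega^k$ denote $\Omega_{\gamma/16}$ for task $k$. For all $\lambda\in\mathcal S$ and $g\in\mathcal G$,*
$$
\mathcal T_\lambda(\hat g_\lambda)-\mathcal T_\lambda(g)\le\sum_k\lambda_k\Big(4\min\{\Omega^k(g),\Omega^k(\hat g_\lambda)\}+\frac{\nu^2}\gamma\|\hat h_k-f_k^\star\|_k^2\Big).
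$$

*Proof.* Write $\hat g=\hat g_\lambda$, $\bar g=(g+\hat g)/2\in\mathcal G$, $r_k=\|\hat g-g\|_k$ and $\epsilon_k=\|\hat h_k-f_k^\star\|_k$. Let $\omega_k$ be the minimum in the statement. Using either $g$ or $\hat g$ as the center,
$$|Z_k(\hat g)-Z_k(\bar g)|\le2\omega_k+\gamma r_k^2/8.$$
By the definition of a Bregman loss,
$$
\begin{aligned}
&\big[d_k(\hat g;f_k^\star)-d_k(\bar g;f_k^\star)\big]-\big[d_k(\hat g;\hat h_k)-d_k(\bar g;\hat h_k)\big]\\
&\qquad=\mathbb E\big\langle\nabla\phi_k(\hat g)-\nabla\phi_k(\bar g),\,\hat h_k-f_k^\star\big\rangle\le\nu r_k\epsilon_k/2 .
\end{aligned}
$$
The empirical objective is no larger at $\hat g$ than at $\bar g$. Therefore
$$\mathcal T_\lambda(\hat g)-\mathcal T_\lambda(\bar g)\le\sum_k\lambda_k\big(2\omega_k+\gamma r_k^2/8+\nu r_k\epsilon_k/2\big).$$
On the other hand, the third condition of Assumption 1 gives
$$\mathcal T_\lambda(\hat g)-\mathcal T_\lambda(\bar g)\ge\tfrac12\big(\mathcal T_\lambda(\hat g)-\mathcal T_\lambda(g)\big)+\tfrac\gamma4\sum_k\lambda_kr_k^2.$$
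Combine these and use $\nu r\epsilon/2-\gamma r^2/8\le\nu^2\epsilon^2/(2\gamma)$. ∎

To bound the labeled error, apply Lemma 1 to the labeled sample, the class $\mathcal H_k-f_k^\star$ and the loss increments divided by $L$. Take $\alpha=\mu/(4L)$ and $t=\log(4K/\delta)$. Since $\hat h_k$ minimizes the empirical risk,
$$\tfrac\mu2\epsilon_k^2\le\mathcal E_k(\hat h_k)\le\tfrac\mu4\epsilon_k^2+C\zeta_k.$$
Thus, with probability at least $1-\delta/4$,
$$
\|\hat h_k-f_k^\star\|_k^2\lesssim\zeta_k\qquad\text{for all }k. \tag{9}
$$

#### A.2.3 Localization at all centers

**Lemma 3.** *There is a constant $C_0$, depending only on $R$, such that the following holds for $N^{-1/2}\le u\le1$. The set*
$$\mathcal A_u=\{g\in\mathcal G:\mathfrak r_N(\mathcal G-g)\le u\}$$
*has a $C_0u$-net $\mathcal N_u\subseteq\mathcal A_u$ with $\log|\mathcal N_u|\lesssim Nu^2\log(e/u)$.*

*Proof.* Let $M=\lceil e^{C_1Nu^2}\rceil$, where $C_1$ and then $C_0\ge R$ will be chosen large. Fix $g\in\mathcal A_u$ and $r\ge C_0u$. We claim that $(\mathcal G-g)\cap r\mathcal B$ does not contain $M$ functions $f_1,\dots,f_M$ with pairwise distances greater than $r/2$.

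Suppose it does. Since $|f_a-f_b|\le R$, the multiplicative Chernoff bound gives, for $a\ne b$,
$$\mathbb P\big(P_N|f_a-f_b|^2<r^2/8\big)\le e^{-Nr^2/(32R^2)}.$$
Recall that $Nu^2\ge1$. If $C_0$ is large in terms of $C_1$ and $R$, then with probability at least $1/2$ none of these events occurs.

In that case, the vectors $(f_a(X_i))_{i\le N}\in\mathbb R^{Nq}$ are $r\sqrt{N/8}$-separated and have entries bounded by $R$. By (T1) and (T3),
$$
ur\ge\mathfrak R_N\big((\mathcal G-g)\cap r\mathcal B\big)\ge\frac{c_S}2\min\Big\{\sqrt{\frac{C_1}8},\ \frac{C_0}{8R}\Big\}\,ur .
$$
This is a contradiction for large $C_1$ and $C_0$, which proves the claim.

Taking a maximal separated subset, we can therefore cover $\mathcal A_u\cap(g+r\mathcal B)$ by fewer than $M$ balls of radius $r/2$. Their centers again lie in $\mathcal A_u$, so the claim applies to each of them.

Start with one ball of radius $R$ centered in $\mathcal A_u$, and repeat until the radius is at most $C_0u$. This takes at most $\lceil\log_2(1/u)\rceil$ rounds. Each round multiplies the number of balls by at most $e^{C_1Nu^2}$. ∎

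**Lemma 4.** *For $t\ge1$, with probability at least $1-e^{-t}$,*
$$
\Omega_\alpha(g)\lesssim\frac{D(g)\log(eN/D(g))+t}{N}\qquad\text{for all }g\in\mathcal G.
$$

*Proof.* Let $u_j=2^j/\sqrt N$ for those $j\ge0$ with $u_j\le1$. Apply (8) with offset $\alpha/2$ to every element of the deterministic net $\mathcal N_{u_j}$, using the confidence parameter $t+\log|\mathcal N_{u_j}|+j+1$. Since $j+1\le Nu_j^2$, with probability at least $1-e^{-t}$,
$$\Omega_{\alpha/2}(g_0)\lesssim u_j^2\log(e/u_j)+t/N\qquad\text{for all $j$ and }g_0\in\mathcal N_{u_j}.$$

Now fix $g\in\mathcal G$. If $D(g)>N/4$, the claim follows from $\Omega_\alpha\le2B$. Otherwise, choose $j$ with $D(g)\le Nu_j^2<4D(g)$. Then $g\in\mathcal A_{u_j}$, so some $g_0\in\mathcal N_{u_j}$ satisfies $\|g-g_0\|\le C_0u_j$. Comparing both $Z(g')$ and $Z(g)$ with $Z(g_0)$ gives
$$\Omega_\alpha(g)\le2\,\Omega_{\alpha/2}(g_0)+\tfrac32\alpha\|g-g_0\|^2,$$
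and the claim follows. ∎

#### A.2.4 Putting everything together

Apply Lemma 4 to each task with $t=\log(4K/\delta)$. Together with (9) and Lemma 2, this proves (3) and its version with $D_k(\hat g_\lambda)$.

For (4), partition $\mathcal S$ into $M\le(1+4\bar N/K)^K$ cells of $\ell_1$-diameter at most $K/\bar N$. Let
$$\Psi(\lambda)=\sum_k\lambda_kD_k(g_\lambda)/N_k\ \in[1/\bar N,1].$$
In each cell, choose a point $\lambda'$ at which $\Psi$ is at most twice its infimum over the cell. Apply (8) to every task and every deterministic center $g_{\lambda'}$, with confidence parameter $t+\log M$.

If $\lambda$ lies in the cell of $\lambda'$, then $D_k\le N_k$ and $0\le\mathcal E_k\le B$ imply
$$
\sum_k\lambda_k\frac{D_k(g_{\lambda'})}{N_k}\le2\Psi(\lambda)+\frac K{\bar N},
\qquad
\operatorname{exc}_\lambda(g_{\lambda'})\le\frac{2BK}{\bar N}.
$$
Lemma 2 with weight $\lambda$ and comparator $g_{\lambda'}$ now gives (4). The total failure probability is at most $3\delta/4$. ∎

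### A.3 Proof of Theorem 3

By Lemma 2 and (9), it suffices to prove the following for a single task: for $t\ge1$, with probability at least $1-e^{-t}$,
$$
\sup_{g\in\mathcal G}\Omega_\alpha(g)\lesssim\frac{D^{\rm all}+t}N. \tag{10}
$$
We may assume $D^{\rm all}\le N/65$, since (10) is trivial otherwise. Let $u=\sqrt{D^{\rm all}/N}$, fix $g_0\in\mathcal G$, and let $\mathcal F=\mathcal G-\mathcal G$. This class is convex and symmetric.

**Lemma 5.** *There is a deterministic set $\mathcal V\subset\mathcal F$ with $\log|\mathcal V|\lesssim Nu^2$ such that every $a\in\mathcal G$ can be written, for some finite $n$, as*
$$
a=g_0+\sum_{l=1}^n2^{1-l}v_l+3f_0,\qquad v_l\in\mathcal V,\quad f_0\in\mathcal F,\quad\|f_0\|\lesssim u .
$$

*Proof.* **Step 1: A section of small diameter.** Let $p=\lceil64Nu^2\rceil\le N$, $b=\lfloor N/p\rfloor$ and $r=R/\sqrt b$. Then
$$u\le r\le R\sqrt{2p/N}\le12Ru.$$
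Draw an auxiliary sample $(X_i,\sigma_i)_{i\le N}$, and take disjoint blocks $I_1,\dots,I_p\subset[N]$ of size $b$. Define a linear map $\Gamma$ into $\mathbb R^p$ by
$$\Gamma_jf=\sum_{i\in I_j}\langle\sigma_i,f(X_i)\rangle.$$

Let $\mathcal F_r=\{f\in\mathcal F:\|f\|=r\}$. For $f\in\mathcal F_r$,
$$\mathbb E(\Gamma_jf)^2=R^2,\qquad\mathbb E(\Gamma_jf)^4\le3(bR^2r^2+b^2r^4)=6R^4.$$
Hölder's inequality gives $\mathbb E|\Gamma_jf|\ge R/\sqrt6$. We now symmetrize over the blocks, remove the absolute values by scalar contraction, and apply (T1):
$$
\mathbb E\sup_{f\in\mathcal F_r}\sum_{j=1}^p\big(\mathbb E|\Gamma_jf|-|\Gamma_jf|\big)\le2N\,\mathfrak R_N(\mathcal F\cap r\mathcal B)\le2Nur\le\frac{pR}{\sqrt8}.
$$
Since $1/\sqrt8<1/\sqrt6$, some realization of $\Gamma$ vanishes nowhere on $\mathcal F_r$. This is trivially true if $\mathcal F_r$ is empty. Fix such a realization. As $\mathcal F$ is star-shaped,
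$$
f\in\mathcal F,\ \ \Gamma f=0\quad\Longrightarrow\quad\|f\|<r. \tag{11}
$$

**Step 2: The expansion.** The set $Q=\Gamma\mathcal F\subset\mathbb R^p$ is bounded, convex and symmetric. Take a maximal family of disjoint translates of $Q/4$ with centers in $Q$. Comparing volumes in the span of $Q$ shows that there are at most $5^p$ of them. By maximality, the corresponding translates of $Q/2$ cover $Q$. Let $\mathcal V\subset\mathcal F$ contain one preimage of each center.

Applying this cover $n$ times gives
$$\Gamma(a-g_0)=\sum_{l=1}^n2^{1-l}\,\Gamma v_l+2^{-n}\,\Gamma v'$$
with $v_l\in\mathcal V$ and $v'\in\mathcal F$. Define $f_0$ by the identity in the lemma. By convexity and symmetry, both $f_0$ and $f_0-2^{-n}v'/3$ belong to $\mathcal F$. The latter lies in the kernel of $\Gamma$. By (11), $\|f_0\|\le r+2^{-n}R\le2r$ for large $n$. ∎

**Proof of (10).** The gradient of $y\mapsto\ell(\hat h(x),y)$ is
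$$U(x,y)=\nabla^2\phi(y)\,(y-\hat h(x)).$$
On $\mathcal Y$, it is bounded by $\nu R$ and is $L'$-Lipschitz in $y$, where $L'=\nu(1+R)$. Extend it by continuity to the closure of $\mathcal Y$, and then to $\mathbb R^q$ by Euclidean projection. Both bounds are preserved. We write $U(a)$ for the function $x\mapsto U(x,a(x))$.

For $g,g'\in\mathcal G$ and $f=g'-g$,
$$Z(g')-Z(g)=\int_0^1(P_N-P)\big\langle U(g+sf),f\big\rangle\,ds.$$
It therefore suffices to bound $|(P_N-P)\langle U(a),f\rangle|$ for all $a\in\mathcal G$ and $f\in\mathcal F$.

Expand $a$ as in Lemma 5, and let $a_l=g_0+\sum_{i\le l}2^{1-i}v_i$. Put $W_0=U(g_0)$ and $W_l=U(a_l)-U(a_{l-1})$ for $l\ge1$. Then $|W_l|\le2^{1-l}L'R$. Moreover, $W_l$ ranges over a set of at most $|\mathcal V|^l$ functions that does not depend on the unlabeled sample.

Let $\rho^2=u^2+t/N$ and $\beta>0$. For every $l\ge0$ and every possible $W_l$, apply Lemma 1 to $\mathcal F$ with offset $\beta$, confidence parameter $t+l\log|\mathcal V|+l+2$, and
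$$\psi(x,y)=\langle W_l(x),y\rangle/(2^{1-l}L'R).$$
Apply it once more with $\psi(x,y)=|y|^2/(2R)$, offset $1/(2R)$ and confidence parameter $t+1$. With probability at least $1-e^{-t}$, for all $l$, $W_l$ and $f\in\mathcal F$,
$$
|(P_N-P)\langle W_l,f\rangle|\le2^{1-l}L'R\big(\beta\|f\|^2+C_\beta(l+1)\rho^2\big),
\qquad
P_N|f|^2\le2\|f\|^2+C\rho^2 .
$$

Summing the first inequality over $l$ gives
$$|(P_N-P)\langle U(a_n),f\rangle|\le4L'R\beta\|f\|^2+C'_\beta\,\rho^2.$$
For the remainder, we have pointwise
$$|\langle U(a)-U(a_n),f\rangle|\le3L'|f_0||f|\le3L'\big(\beta|f|^2+\beta^{-1}|f_0|^2\big).$$
Apply the second inequality to both $f$ and $f_0$, and use $\|f_0\|\lesssim u$. The remainder then contributes at most $9L'\beta\|f\|^2+C''_\beta\rho^2$. Choosing $\beta=\alpha/(4L'R+9L')$ proves (10). ∎

### A.4 Proof of Corollary 1

**Upper bounds.** The excess is always at most $B$. Take $\delta=1/3$, so that $\zeta_k\lesssim\log(K)/N$. Suppose first that all pointwise dimensions on the Pareto set are at most $D$, which includes the case $\max_kD_k^\cup\le D$.

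If $D\le K$, use (3) and the monotonicity of $x\mapsto x\log(eN/x)$ on $[1,N]$. If $D>K$, use (4) and $K\log(D/K)\le D$. The bound for $D_k^{\rm all}$ is Theorem 3.

**The term $(D+\log K)/N$.** This is a standard Fano construction. Let $d=\lfloor D/2\rfloor\ge32$, $\mathcal X=[d]\times\{\pm1\}$ and $\mathcal G=[0,1]^{\mathcal X}$. Then $D_k^{\rm all}\le2d\le D$, so the problems below belong to all three collections.

Task $0$ has label $1$ and the uniform covariate distribution $\pi$. Tasks $k=1,\dots,K-1$ have label $0$ and densities $p_k$ with respect to $\pi$. By the Gilbert–Varshamov bound, there is a set $\mathcal C\subset\{\pm1\}^d$ of size at least $e^{d/8}$ with pairwise Hamming distances at least $d/4$.

For $(J,z)\in[K-1]\times\mathcal C$, let $p_J(i,s)=1+\theta z_is$, and let $p_k\equiv1$ for $k\ne J$. There are $M=(K-1)|\mathcal C|\ge16$ hypotheses. Set $\theta^2=\min\{1,\log(M)/(8N)\}$. Under each hypothesis, the data have KL divergence at most $2N\theta^2\le\frac14\log M$ from the law with all densities equal to $1$.

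Consider equal weights on tasks $0$ and $k$. The minimizer is $1/(1+p_k)$, and the excess of any model is at least half its squared $L^2(\pi)$ distance to this minimizer.

For two distinct hypotheses, some density $p_k$ differs by at least $\theta$ on at least a quarter of $\mathcal X$. Since $p_k\le2$, the corresponding minimizers are at distance at least $\theta/18$. A learner with excess below $\theta^2/2592$ at all weights thus identifies the hypothesis. By (T4), the minimax rate is at least of order
$$\theta^2\gtrsim\min\{1,(D+\log K)/N\}.$$

**The middle term.** Let $m=\min\{\lfloor D/9\rfloor,K-1\}$. If $N\ge Cm$, Theorem 1 gives problems with $D_k(g_\lambda)\le D_k^\cup\le D$ and a lower bound of order
$$\frac mN\log\frac Nm\gtrsim\frac{\min\{D,K\}}N\log\frac{eN}D.$$
If $N<Cm$, then $D/N$ is bounded below by a constant, and the previous lower bound suffices. ∎

## B Auxiliary results

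We use the following known facts.

**(T1) Star-shaped classes** [1]. If $\mathcal F$ is star-shaped around $0$, then $\mathfrak R_N(\mathcal F\cap r\mathcal B)/r$ is non-increasing in $r$. Hence $\mathfrak R_N(\mathcal F\cap r\mathcal B)\le ur$ whenever $r\ge u\ge\mathfrak r_N(\mathcal F)$ and $u>0$.

**(T2) Symmetrization, vector contraction [12] and Talagrand's inequality [4].** Let each observation $z$ include a covariate $x$. Let $0\in\mathcal F\subseteq r\mathcal B$, with $|f|\le R$ for all $f\in\mathcal F$. Suppose that $\psi(z,0)=0$ and that $\psi(z,\cdot)$ is $1$-Lipschitz on $\{f(x):f\in\mathcal F\}$. Write $\psi(\cdot,f)$ for $z\mapsto\psi(z,f(x))$. There is a universal $C$ such that, with probability at least $1-e^{-t}$,
$$
\sup_{f\in\mathcal F}|(P_N-P)\psi(\cdot,f)|\le C\Big(\mathfrak R_N(\mathcal F)+r\sqrt{t/N}+Rt/N\Big).
$$

**(T3) Sudakov minoration for Bernoulli processes** [16, Section 6.4]. Suppose the vectors $y_1,\dots,y_M$ have pairwise Euclidean distances at least $a$ and entries bounded by $b$ in absolute value. There is a universal $c_S>0$ such that, for a uniform sign vector $\sigma$,
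$$\mathbb E\max_j\langle\sigma,y_j\rangle\ge c_S\min\big\{a\sqrt{\log M},\ a^2/b\big\}.$$

**(T4) Fano's inequality.** Let $M\ge16$, and suppose that $\mathrm{KL}(Q_j\,\|\,Q)\le\frac14\log M$ for some distribution $Q$ and all $j\in[M]$. Then every possibly randomized estimator of $j$ from one draw of $Q_j$ errs with probability at least $1/2$ for some $j$.
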